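\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Paral}{\mathcal{P}}
\newcommand{\Emb}{\mathcal{E}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Ran}{Ran}

\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Property}{Property}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\title{On minimal domains for random embeddings:\\ a short proof}
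\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizing a function of many bounded variables through a random embedding calls for a low-dimensional domain that is small and yet reaches every embedded point.
Binois, Ginsbourger and Roustant identified the smallest closed such domain: it is a union of parallelotopes, or a zonotope after a change of parametrization.
To show that the union is large enough, they construct a pre-image of each embedded point by an iterative procedure with several cases.
Here we replace this procedure by one inequality: a pre-image minimizing an explicit product belongs to the union, because $(a+b)(a-b)<a^2$ when $b\neq0$.
The result on the zonotope then follows from a second minimization.
The proofs are self-contained and hold for every embedding matrix of full column rank.
\end{abstract}

\section{Introduction}

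Expensive black-box functions are hard to optimize when they have many variables.
If only a few directions matter, one remedy is to search along a random subspace, as in the REMBO method of Wang et al.\ \cite{Wang}.
With box constraints, this raises the question of which part of the subspace has to be searched.
The answer was given by Binois, Ginsbourger and Roustant \cite{BGR}, and our aim is a simpler proof of it.
We recall the setting in Section \ref{sec:related} and the existing argument in Section \ref{sec:motivation}.

\subsection{Related works and setting}
\label{sec:related}

Let $\X=[-1,1]^D$, and let $p_\X$ send a point of $\R^D$ to the nearest point of $\X$ in the Euclidean norm $\|\cdot\|$.
Given $\A\in\R^{D\times d}$ with $1\le d\le D$, REMBO evaluates the objective at points
$$\phi(\y)=p_\X(\A\y),\qquad \y\in\R^d .$$
These form the embedded set $\Emb=\phi(\R^d)$, and a domain $\Y\subseteq\R^d$ loses none of them when $\phi(\Y)=\Emb$.
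Theorem 1 of \cite{BGR} describes the smallest closed domain $\U$ with this property.
Its companion, Theorem 2, does the same for another parametrization $\gamma$ of $\Emb$, whose domain is a zonotope $\Z$.\footnote{Numbering and comments refer to the arXiv version of \cite{BGR} dated October 2018.}
For later developments, see e.g., \cite{Letham} and the survey \cite{Survey}.
We know of no subsequent proof of these two theorems.

Both have relatives in classical optimization.
The pre-images of a point by $\phi$ form a polyhedron whose vertices lie in $\U$, which links the first theorem to the existence of vertices \cite[Theorem 2.6]{BT}.
The second is linked to Lagrange multipliers.
Deutsch, Li and Ward \cite{DLW} study when the projection onto an affine slice of a convex set is the projection of a shifted point onto the whole set, and the case of a box appears in robust regression \cite{Pinar}.
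None of these results is used below.

\subsection{Motivation: where the difficulty lies}
\label{sec:motivation}

The substance of the first theorem is the equality $\phi(\U)=\Emb$.
In \cite[Appendix A.2]{BGR}, the signs of the coordinates of $\A\y$ are normalized, the coordinates are sorted, and an auxiliary $d\times d$ system is solved.
If its solution is not a suitable pre-image, four groups of coordinates are followed along a segment.
A ratio test brings one more coordinate into $[-1,1]$, and the procedure starts again.
Quoting the existence of vertices would only move this work elsewhere, since the proof in \cite{BT} is an iteration of the same kind.

The substance of the second theorem is that $\Emb$ and $\X$ have the same orthogonal projection onto the range $\Ran(\A)$.
In \cite[Appendix A.3]{BGR}, the vertices of the projected cube are treated by an argument on orthants and angles, and the remaining points by an appeal to continuity.
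That last step needs more justification than is given.
For instance, the vertex set of $\X$ also reaches every vertex of the projected cube, without covering it.

\subsection{Contributions}

We prove both theorems in full.
For the first, write $\A_i$ for the $i$th row of $\A$ and set
\begin{equation}
\label{eq:Pi}
\Pi(\y)=\prod_{i=1}^D\max(1,|\A_i\y|).
\end{equation}
We show that \emph{a pre-image minimizing $\Pi$ lies in $\U$}.
The reason is that a point $\y\notin\U$ can be moved slightly in two opposite directions $\pm\vv$ without changing $\phi(\y)$, and then $\Pi(\y+\vv)\,\Pi(\y-\vv)<\Pi(\y)^2$.
This needs no normalization, auxiliary system, ratio test or iteration.
For the second theorem, a penalized least-squares problem treats all points of the zonotope alike, with no reference to its vertices.

Both devices come from known ideas.
That strictly concave functions are minimized at vertices is classical, and is exploited for instance in sparse recovery \cite{GJY}.
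Here $\log\Pi$ plays this role on each set of pre-images.
Quadratic penalties were used to prove multiplier rules by Beltrami \cite{Beltrami} and McShane \cite{McShane}.
Our contribution is the choice of \eqref{eq:Pi} and the use of these devices for the two difficult steps above.
The other steps (shape, minimality, and an application of Pythagoras' theorem) were already short in \cite{BGR}, and we follow that paper for them.

Section \ref{sec:results} states and discusses the results, and Section \ref{sec:ccl} concludes.
The proofs are in Appendix \ref{ap:proofs}.

\section{Minimal sets for the two mappings}
\label{sec:results}

From now on, $\A$ is any $D\times d$ matrix of rank $d$.
This includes the class considered in \cite{BGR}, where all $d\times d$ submatrices are required to be invertible.

\subsection{The minimal set for \texorpdfstring{$\phi$}{phi}}

For $I\subseteq\{1,\dots,D\}$, let $\A_I$ be the submatrix with rows $\A_i$, $i\in I$.
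Call $I$ a \emph{basis} if $|I|=d$ and $\A_I$ is invertible.
There is at least one basis, by the rank assumption.

\begin{Definition}
The parallelotope of a basis $I$ is $\Paral_I=\A_I^{-1}[-1,1]^d$. We set
$$\U=\bigcup_{I\text{ basis}}\Paral_I,\qquad
\I=\{\y\in\R^d : |\A_i\y|\le1\text{ for all }i\}.$$
\end{Definition}

Under the assumption of \cite{BGR}, every set of $d$ indices is a basis, so these are exactly the sets $\U$ and $\I$ of that paper.

\begin{theorem}
\label{th:U}
We have $\phi(\U)=\Emb$, and every closed set $\Y\subseteq\R^d$ with $\phi(\Y)=\Emb$ contains $\U$.
Moreover, $\U$ is compact, and star-shaped about each point of $\I$.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:U}.
\end{proof}

In particular $\Emb$ is compact, as a continuous image of $\U$.
This is all that we need from Theorem \ref{th:U} to study the second mapping.

\subsection{The bijection \texorpdfstring{$\gamma$}{gamma} and its domain}

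Let $\B\in\R^{d\times D}$ have orthonormal rows spanning $\Ran(\A)$.
Thus $\B\B^\top$ is the identity, $\Ran(\B^\top)=\Ran(\A)$ and $\ker\B=\Ran(\A)^\perp$.

\begin{Definition}
The zonotope of $\B$ is $\Z=\B\X$.
For $\z\in\Z$, the slice $\X_\z$ and the back-projection $\gamma(\z)$ are
$$\X_\z=\{\x\in\X:\B\x=\z\},\qquad
\gamma(\z)=\argmin_{\x\in\X_\z}\|\x-\B^\top\z\| .$$
\end{Definition}

The minimizer exists and is unique because $\X_\z$ is nonempty, compact and convex.
As $\gamma$ is defined only on $\Z$, the notation $\gamma(\Y)$ means $\gamma(\Y\cap\Z)$.
The main point is that every slice meets $\Emb$, which is Proposition 2.1 of \cite{BGR}.

\begin{Proposition}
\label{prop:onto}
$\B\Emb=\Z$.
\end{Proposition}
\begin{proof}
See Appendix \ref{ap:onto}.
\end{proof}

\begin{theorem}
\label{th:Z}
The map $\gamma$ is a bijection from $\Z$ onto $\Emb$, with inverse $\x\mapsto\B\x$.
Every set $\Y\subseteq\R^d$ with $\gamma(\Y)=\Emb$ contains $\Z$.
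Moreover, $\Z$ is compact, convex, and symmetric about the origin.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:Z}.
\end{proof}

\subsection{Discussion}

One may wonder why a product is used to select a pre-image, rather than the norm.
A pre-image of largest norm need not exist, since the set of pre-images may be unbounded.
The one of least norm need not lie in $\U$.
For example, take $d=D=2$ and $\A\y=(y_1,\,2y_1+y_2)$.
The pre-images of $(1,1)$ are given by $y_1\ge1$ and $2y_1+y_2\ge1$.
The shortest is $(1,0)\notin\U$, whereas $\Pi$ selects $(1,-1)\in\U$.
The function $\log\Pi$ has both of the required features: it tends to infinity, and it is strictly concave on each set of pre-images.

\begin{Remark}
The question raised in \cite{BGR} is to find a domain of least volume.
By Appendix \ref{ap:U}, any $\Y$ with $\phi(\Y)=\Emb$, closed or not, contains the interior of every $\Paral_I$, hence all of $\U$ except a null set.
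So $\U$ has least volume among all measurable domains with this property.
By Theorem \ref{th:Z}, the same holds for $\Z$ and $\gamma$.
\end{Remark}

\section{Conclusion and perspectives}
\label{sec:ccl}

Each of the two minimal domains of \cite{BGR} is accounted for by a minimization: a product for the union of parallelotopes, and a penalized sum of squares for the zonotope.
Neither argument needs the rows of $\A$ to be in general position.
The second one uses only that $\X$ is compact and convex and that $\Emb$ is closed.
It may therefore be of use for constraints other than boxes, whenever this closedness can be checked.

\appendix

\section{Proofs}
\label{ap:proofs}

\subsection{Two facts on the convex projection}

\begin{Property}
\label{P:clip}
The map $p_\X$ leaves coordinates in $[-1,1]$ unchanged and replaces the others by their signs.
\end{Property}

Indeed, the terms of $\sum_i(x_i-u_i)^2$ can be minimized separately over $x_i\in[-1,1]$.

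\begin{Property}
\label{P:var}
If $\x\in\X$ and $\langle\x-\vu,\x'-\x\rangle\ge0$ for all $\x'\in\X$, then $\x=p_\X(\vu)$.
\end{Property}

Indeed, $\|\x'-\vu\|^2=\|\x-\vu\|^2+2\langle\x-\vu,\x'-\x\rangle+\|\x'-\x\|^2\ge\|\x-\vu\|^2$.

\subsection{Proof of Theorem \ref{th:U}}
\label{ap:U}

\begin{proof}
\emph{Covering.}
Let $\x\in\Emb$.
The function $\Pi$ of \eqref{eq:Pi} is continuous.
It tends to infinity with $\|\y\|$, since $\Pi(\y)\ge\max_i|\A_i\y|$ and $\A$ is injective.
So it attains its minimum over the nonempty closed set $\phi^{-1}(\x)$, say at $\y$.

Suppose that $\y\notin\U$.
Then $J=\{i:|\A_i\y|\le1\}$ contains no basis, so some $\vv\neq0$ satisfies $\A_i\vv=0$ for all $i\in J$.
Scale $\vv$ so that $|\A_i\vv|<|\A_i\y|-1$ for all $i\notin J$.
Adding $\pm\A\vv$ to $\A\y$ then fixes the coordinates in $J$, while the others keep their signs and stay outside $[-1,1]$.
Hence $\phi(\y\pm\vv)=\x$ by Property \ref{P:clip}.
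But $\A\vv\ne0$, so
$$\Pi(\y+\vv)\,\Pi(\y-\vv)
=\prod_{i\notin J}\big((\A_i\y)^2-(\A_i\vv)^2\big)
<\prod_{i\notin J}(\A_i\y)^2=\Pi(\y)^2,$$
all factors being positive.
This contradicts the minimality of $\Pi(\y)$.
Thus $\y\in\U$, and $\phi(\U)=\Emb$.

\emph{Minimality.}
Let $\phi(\Y)=\Emb$, let $I$ be a basis and let $\y\in\A_I^{-1}(-1,1)^d$.
Some $\y'\in\Y$ has $\phi(\y')=\phi(\y)$.
The coordinates of this point indexed by $I$ lie in $(-1,1)$, so Property \ref{P:clip} gives $\A_I\y'=\A_I\y$, that is, $\y'=\y$.
Therefore $\Y$ contains $\A_I^{-1}(-1,1)^d$.
If $\Y$ is closed, it also contains the closure $\Paral_I$ of this set.

\emph{Shape.}
Each of the finitely many $\Paral_I$ is compact, convex and contains $\I$.
Their union is therefore compact and star-shaped about each point of $\I$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:onto}}
\label{ap:onto}

\begin{proof}
Clearly $\B\Emb\subseteq\Z$.
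Conversely, let $\z=\B\vw$ with $\vw\in\X$.
For $n\ge1$, let $\x_n$ minimize
$$q_n(\x)=\|\x\|^2+n\|\B\x-\z\|^2$$
over $\X$.
The gradient of $q_n$ at $\x_n$ is $2(\x_n-\vu_n)$, where $\vu_n=n\B^\top(\z-\B\x_n)\in\Ran(\A)$.
The derivative of $q_n$ at $\x_n$ towards any $\x'\in\X$ is nonnegative, so Property \ref{P:var} gives $\x_n=p_\X(\vu_n)\in\Emb$.
Also,
$$n\|\B\x_n-\z\|^2\le q_n(\x_n)\le q_n(\vw)=\|\vw\|^2,$$
so $\B\x_n\to\z$.
Since $\B\Emb=\B\phi(\U)$ is compact by Theorem \ref{th:U}, it contains $\z$.
\end{proof}

\subsection{Proof of Theorem \ref{th:Z}}
\label{ap:Z}

\begin{proof}
Let $\x\in\Emb$, say $\x=p_\X(\vu)$ with $\vu\in\Ran(\A)$, and put $\z=\B\x$.
For $\x'\in\X_\z$, the vector $\x'-\B^\top\z\in\ker\B$ is orthogonal to $\B^\top\z-\vu\in\Ran(\A)$, so
$$\|\x'-\vu\|^2=\|\x'-\B^\top\z\|^2+\|\B^\top\z-\vu\|^2 .$$
The point $\x\in\X_\z$ minimizes the left side over $\X$, hence over $\X_\z$, and the last term does not depend on $\x'$.
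Thus $\gamma(\B\x)=\x$ for all $\x\in\Emb$.
Together with $\B\Emb=\Z$, this shows that $\B:\Emb\to\Z$ is a bijection with inverse $\gamma$.

If $\gamma(\Y\cap\Z)=\Emb$, applying $\B$ gives $\Y\cap\Z=\Z$.
Finally, $\Z$ is a linear image of $\X$, so it is compact, convex and symmetric about the origin.
\end{proof}

\section{Main notations}

\begin{tabular}{ll}
$\X$, $p_\X$ & the cube $[-1,1]^D$ and the nearest-point map onto it\\
$\A$, $\A_i$, $\A_I$ & a $D\times d$ matrix of rank $d$, its $i$th row, its rows indexed by $I$\\
$\phi$, $\Emb$ & the map $\y\mapsto p_\X(\A\y)$ and its range\\
$\Paral_I$, $\U$ & the parallelotope of a basis $I$, and the union of these\\
$\I$ & the set of $\y$ with $\A\y\in\X$\\
$\Pi$ & the product \eqref{eq:Pi}\\
$\B$, $\Z$ & a matrix with orthonormal rows spanning $\Ran(\A)$, and $\B\X$\\
$\X_\z$, $\gamma(\z)$ & the slice of $\X$ above $\z$, and its point nearest to $\B^\top\z$
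\end{tabular}

\end{document}
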